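# Consistent truncation orders and optimal error bounds for infinite-dimensional Toeplitz Block LMIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the truncation of convex problems constrained by a Toeplitz Block LMI (TBLMI) with one symmetric unknown whose derivative enters with constant coefficients. The data are banded at order $p$, the unknown is banded at order $q$, and the LMI is truncated at order $m$. We first consider strictly feasible problems with bounded coefficients, a Lyapunov block and a unique, Lipschitz solution. A rule for choosing the orders gives operator-norm convergence for all these problems if and only if, for large $m$, $2m-d\le q\le 2m$ and $p\ge 2m-d$ for some constant $d$. The Lyapunov block and strict feasibility can be replaced by a known bound on the Lipschitz constant. With neither the block nor the bound, no procedure reading finitely many phasors at each step always converges. For regular problems of Riccati type we bound the error explicitly. With $q=m$ and $p=3m$, it has the optimal order $m^{-r-1}$ when the $r$-th derivatives of the coefficients have bounded variation.

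## I. Introduction

Harmonic modeling turns a linear time periodic (LTP) system into a time-invariant system of infinite dimension, and its analysis and control problems into TBLMIs. Vernerey, Riedinger and Daafouz [1] reduce a TBLMI-based problem to a finite semidefinite program with three orders $p,q,m$. Their main result [1, Theorem 5] states that for each $\epsilon>0$ there are $p$ and $q$ such that the error in operator norm is below $\epsilon$ for all large $m$. It assumes that the original and all intermediate problems have unique solutions depending continuously on the data, together with a coercivity condition.

That statement does not say how to choose the orders or how large the error is. Its proof also uses uniform convergence of the Fourier series of the data. This fails for switched coefficients, and so can the conclusion (Section V-A).

The framework is extended to $H_2$ and $H_\infty$ synthesis, under less restrictive assumptions, in [2]. It is implemented in [3], where uniform convergence of the Fourier series is an explicit hypothesis. Harmonic Riccati equations are solved iteratively in [4], and periodic ones by time-sampled semidefinite programs in [5]. Convergent polynomial hierarchies for time-varying semidefinite programs are given in [6]. Error bounds exist for Toeplitz relaxations of semi-infinite linear programs with finitely many unknowns [7], and for Hill matrix approximations of transition matrices [8]. To our knowledge, neither the consistent choices of $(p,q,m)$ nor an operator-norm rate for the scheme of [1] has been determined.

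We obtain three results. None makes any assumption on the finite problems.

1. Theorem 1 replaces the three successive limits by one and characterizes the consistent orders. It concerns strictly feasible problems with bounded coefficients, a Lyapunov block and a unique, Lipschitz solution. The choice $p=q=2m$ used in the experiments of [1] is consistent on this class. The alternative $p=q=m$ mentioned there is not.
2. Theorem 2 needs neither the Lyapunov block nor strict feasibility, given a bound on the Lipschitz constant of the solution. It also shows that such a bound cannot be dispensed with.
3. Theorem 3 bounds the error for regular problems of Riccati type, which include the harmonic LQR problem. It yields optimal rates and allows an unbounded state matrix.

We do not treat the synthesis problems with several unknowns of [2].

Section II collects the tools from Fourier analysis, and Section III formulates the problem. The main results are proved in Section IV. Section V gives examples, including the LQ problem of [1].

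**Notations:** Time is scaled so that the period is $2\pi$, and $\mathsf j^2=-1$. The transpose is $A'$, the adjoint is $A^*$, and $|A|$ is the spectral norm. The norms $\|\cdot\|_r$, the convolution $*$ and the product $\langle M,N\rangle=\operatorname{mean}\operatorname{tr}(M'N)$ use the normalized measure on a period. The phasors (Fourier coefficients) of $f$ are $f_k$, and $f_{b(s)}=\sum_{|k|\le s}f_ke^{\mathsf jkt}$ is its $s$-banded version. Polynomial means trigonometric polynomial, and symmetric means real symmetric. The letter $c$ denotes constants independent of the orders.

## II. Preliminaries

### A. Toeplitz block matrices and kernels

Let $\mathcal T(f)$ be the infinite Toeplitz block matrix of $f$, and $\mathcal T_m(f)$ its truncation to the harmonics $-m,\dots,m$. Thus $\mathcal T_m(f)$ is the matrix of the form $\operatorname{mean}(u^*fv)$ on vector polynomials of degree at most $m$. It depends only on the phasors $f_k$ with $|k|\le2m$, and
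$$\|\mathcal T_m(f)\|\le\|\mathcal T(f)\|_{\ell^2}=\|f\|_\infty .$$
Convergence in operator norm is therefore uniform convergence of the symbols.

Let $Jf$ be the zero-mean primitive of $f-f_0$. Then $Jf_{b(s)}=\chi_s*f$, where $\chi_s(t)=2\sum_{k=1}^s\sin(kt)/k$ satisfies $|\chi_s|\le4$ [11]. With the Cauchy–Schwarz inequality, this gives
$$\|Jf\|_\infty,\ \|Jf_{b(s)}\|_\infty\le4\|f\|_1,\qquad \|J(f-f_{b(s)})\|_\infty\le cs^{-1/2}\|f-f_{b(s)}\|_2. \tag{1}$$

The Fejér kernel is $\Phi_w=|y|^2$, with $y=(w+1)^{-1/2}\sum_{k=0}^we^{\mathsf jkt}$. Taking $u=e^{-\mathsf jmt}y$ and $v=e^{\mathsf j(N-m)t}y$ shows that, for scalar $h$,
$$|\operatorname{mean}(e^{\mathsf jNt}\Phi_w\,h)|\le\|\mathcal T_m(h)\|\qquad (N\ge0,\ N+w\le2m). \tag{2}$$

### B. Positive truncations

A function with a positive truncation need not be positive, but it keeps some properties of positive functions.

**Lemma 1.** Let $H\in L^1$ be symmetric with $\mathcal T_m(H)\ge0$. Then $\langle Z,H\rangle\ge0$ for every symmetric polynomial $Z\ge0$ of degree at most $2m$. Moreover, for $|k|\le 2m$ and $s\le2m$,
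$$|H_k|\le\operatorname{tr}H_0,\qquad\|JH_{b(s)}\|_\infty\le4\operatorname{tr}H_0 .$$

*Proof.* By the matrix Fejér–Riesz theorem [12], $Z=VV^*$ with $V$ a complex polynomial of degree at most $m$. This gives the first claim. For $k\ne0$, the matrix $\begin{pmatrix}H_0&H_k^*\\H_k&H_0\end{pmatrix}$ is a principal submatrix of $\mathcal T_m(H)$, which gives the second. For the third, take $Z=(4\pm\chi_s(t-\cdot))xx'$ with $x$ a unit vector. ∎

The next lemma is an analogue of Pólya's theorem on monotone functions with a continuous limit.

**Lemma 2.** Let $H^\nu\in L^1$ be symmetric with $\mathcal T_{m_\nu}(H^\nu)\ge0$. Suppose that $H^\nu_k\to H_k$ for each $k$, where $H\in L^\infty$. If $s_\nu\to\infty$ and $s_\nu\le2m_\nu$, then $JH^\nu_{b(s_\nu)}\to JH$ uniformly.

*Proof.* Fix $r$. For $s\ge r$, Abel summation gives
$$|\chi_s-\chi_r|\le w_r:=\min\Big(8,\frac{2}{(r+1)|\sin(t/2)|}\Big).$$
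Choose a polynomial $\varphi$ with $w_r\le\varphi\le w_r+1/r$. For large $\nu$, Lemma 1 applies to $Z=(\varphi\pm(\chi_{s_\nu}-\chi_r))(t-\cdot)\,xx'$ and yields
$$\|JH^\nu_{b(s_\nu)}-JH^\nu_{b(r)}\|_\infty\le\|\varphi*H^\nu\|_\infty .$$
Since $\varphi$ has fixed degree, the right side tends to $\|\varphi*H\|_\infty$, and $JH^\nu_{b(r)}\to JH_{b(r)}$. Hence
$$\limsup_\nu\|JH^\nu_{b(s_\nu)}-JH\|_\infty\le(\|w_r\|_1+1/r)\|H\|_\infty+\|JH_{b(r)}-JH\|_\infty .$$
Both terms tend to zero as $r\to\infty$. ∎

**Lemma 3.** For $1\le q\le2m$, there is a polynomial $\psi\ge0$ of degree at most $q$ and mean at most $300m/q$ such that
$$\mathcal T_m(h)\le\mathcal T_m\big((\psi*|h|)I\big)\quad\text{for every symmetric } h\in L^1 .$$

*Proof.* Put $\Psi(t)=\Phi_q(t)+\Phi_q(t+\frac\pi{q+1})$. The formula $\Phi_w(t)=\frac{\sin^2((w+1)t/2)}{(w+1)\sin^2(t/2)}$ gives, for $|t|\le\pi$,
$$\Psi(t)\ge\frac{4(q+1)}{((q+1)|t|+\pi)^2},\qquad\Phi_w(t)\le\frac{4\pi^2(w+1)}{((w+1)|t|+\pi)^2}.$$
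Thus $\Phi_w\le\pi^2\frac{w+1}{q+1}\Psi$ for $w\ge q$. The de la Vallée Poussin kernel $V=2\Phi_{4m+1}-\Phi_{2m}$ therefore satisfies $|V|\le\psi:=5\pi^2\frac{2m+1}{q+1}\Psi$. Its phasors equal $1$ for $|k|\le 2m$, so $\mathcal T_m(h)=\mathcal T_m(V*h)$. Finally, $V*h\le(\psi*|h|)I$. ∎

## III. Motivations and problem formulation

With $\mathcal N=I_n\otimes\operatorname{diag}(\mathsf jk)$ and $\mathcal P=\mathcal T(P)$, one has $\mathcal T(\dot P)=-\mathcal N^*\mathcal P-\mathcal P\mathcal N$. The harmonic Lyapunov inequality thus has the symbol $\dot P+A'P+PA$. The harmonic LQR problem [1], [10] maximizes $\operatorname{tr}P_0$ subject to
$$-\begin{pmatrix}\dot P+A'P+PA+Q&PB\\B'P&R\end{pmatrix}\le0. \tag{3}$$
Both have the following form.

**Definition 1.** A TBLMI in the symmetric $n\times n$ unknown $P$ is an inequality $\mathcal T(L(P))\le0$, where
$$L(P)=F(t)+G(t)[P]+D[\dot P].$$
Here $F(t)$ is symmetric, $G(t)$ and $D$ are linear maps between spaces of symmetric matrices, and $D$ is constant. The entries of $F$ and $G$ are periodic and are called the coefficients. The inequality means that $\mathcal T_m(L(P))\le0$ for all $m$, where $\dot P$ has the phasors $\mathsf jkP_k$.

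For absolutely continuous $P$, this is $L(P)\le0$ a.e. Given a constant symmetric matrix $C$, we consider
$$\mathbf{COP}:\quad\min\ \langle C,P\rangle\quad\text{subject to}\quad P\in L^\infty,\quad P\ge0,\quad\mathcal T(L(P))\le0 .$$
The problem of [1] has $C=I$, and the LQR problem has $C=-I$. We use the closed constraint $P\ge 0$. If the solution is continuous and positive definite, so are all sufficiently close uniform approximations.

Let $L_p$ be $L$ with $p$-banded coefficients. For $\varepsilon\ge0$, the finite problem is
$$\mathbf{COP}^{\,\varepsilon}_{p,q,m}:\quad\min\ \langle C,P\rangle\quad\text{subject to}\quad\deg P\le q,\quad\mathcal T_m(P)\ge-\varepsilon I,\quad\mathcal T_m(L_p(P))\le\varepsilon I .$$
For $\varepsilon=0$ we omit the superscript. This is the scheme of [1], except that products of data are formed before banding. When $p\ge q+2m$, banding the coefficients has no effect.

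**Assumption 1.** The coefficients belong to $L^\infty$.

**Assumption 2 (Lyapunov block).** The leading $n\times n$ block of $D[U]$ is $\sigma U$, with $\sigma\in\{1,-1\}$.

**Assumption 3.** COP has a unique solution $\hat P$, and $\hat P$ is Lipschitz. There are a Lipschitz $P^\circ$ and $\alpha>0$ with $P^\circ\ge\alpha I$ and $L(P^\circ)\le-\alpha I$ a.e.

Assumption 2 holds for Lyapunov, LQR and bounded real inequalities, also when further constraints are appended. Under Assumptions 1 and 2, $\hat P$ is Lipschitz exactly when $L(\hat P)$ is bounded, which [1] also requires. Uniqueness in Assumption 3 is among all bounded admissible functions. Theorem 2 needs it only among Lipschitz ones.

## IV. Main results

We proceed in three steps. The first reduces convergence to the existence of good admissible points. The second determines the consistent orders, and the third estimates the error.

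### A. Compactness of the truncated problems

**Lemma 4.** Let Assumptions 1 and 2 hold, and let COP have a unique solution $\hat P$, which is Lipschitz. Consider a sequence of problems $\mathbf{COP}^{\,\varepsilon}_{p,q,m}$, indexed by $\nu$, with $p,q\to\infty$, $q\le2m$ and $\varepsilon\to0$. Suppose that they have admissible points $R^\nu$ converging uniformly to $\hat P$. Then they have solutions for large $\nu$, and every sequence of solutions converges uniformly to $\hat P$.

*Proof.* Let $P^\nu$ be admissible, with $\limsup\langle C,P^\nu\rangle\le\langle C,\hat P\rangle$. We show that $P^\nu\to\hat P$ uniformly.

Suppose first that $\operatorname{tr}P^\nu_0$ is bounded. Lemma 1, applied to $P^\nu+\varepsilon I$, gives $|P^\nu_k|\le c$. Let $g^\nu$ be the leading block of $F_{b(p)}+G_{b(p)}[P^\nu]$, and put
$$H^\nu=\varepsilon I-\sigma\dot P^\nu-g^\nu .$$
Then $\mathcal T_m(H^\nu)\ge0$. The banded coefficients are bounded in $L^2$, so $\|g^\nu\|_1$ and $\operatorname{tr}H^\nu_0$ are at most $c(1+\|P^\nu\|_2)$. Since $q\le2m$, Lemma 1 gives $|k||P^\nu_k|\le c(1+\|P^\nu\|_2)$ for all $k$. By Parseval's identity, for every $r\ge1$,
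$$\|P^\nu\|_2^2\le cr+c(1+\|P^\nu\|_2)^2/r .$$
Fixing a large $r$ shows that $\|P^\nu\|_2$ is bounded. Hence $|P^\nu_k|\le c/(1+|k|)$, and the sequence is relatively compact in $L^2$. It is also bounded in $L^\infty$, by (1), Lemma 1 and the identity
$$P^\nu=P^\nu_0-\sigma JH^\nu_{b(q)}-\sigma Jg^\nu_{b(q)} . \tag{4}$$

Take any subsequence converging in $L^2$, with limit $P\in L^\infty$. Along it, $F_{b(p)}+G_{b(p)}[P^\nu]\to F+G[P]$ in $L^2$, so each phasor of $L_p(P^\nu)$ converges to that of $L(P)$. Thus $P$ is admissible for COP with cost at most $\langle C,\hat P\rangle$, and $P=\hat P$. Let $g$ be the $L^2$ limit of $g^\nu$. The phasors of $H^\nu$ converge to those of $-\sigma\dot{\hat P}-g\in L^\infty$. Lemma 2 and (1) show that each term of (4) converges uniformly. Hence the whole sequence tends uniformly to $\hat P$.

Suppose now that $\operatorname{tr}P^\nu_0\to\infty$ along a subsequence. On the segment from $R^\nu$ to $P^\nu$, take the point of mean trace $\operatorname{tr}\hat P_0+1$. These points satisfy the hypotheses of the first case and cannot converge to $\hat P$, a contradiction.

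The argument applies along any subsequence of indices. So, for large $\nu$, the admissible points of cost at most $\langle C,R^\nu\rangle$ form a bounded set. This set is closed and nonempty, so solutions exist, and they converge by what precedes. ∎

### B. Consistent truncation orders

We say that the scheme *converges* if the finite problems eventually have solutions and every sequence of solutions tends to $\hat P$ in operator norm.

**Theorem 1.** The following statements hold.

1) Under Assumptions 1–3, for any fixed $d\ge0$, the scheme $\mathbf{COP}_{p,q,m}$ converges as $m\to\infty$ with
$$2m-d\le q\le2m,\qquad p\ge2m-d. \tag{5}$$

2) If, in addition, the Fourier series of the coefficients converge uniformly, the scheme converges whenever $p,q\to\infty$ with $q\le2m$.

3) Suppose that a rule $m\mapsto(p,q)$ makes the scheme converge for every problem satisfying Assumptions 1–3. Then (5) holds for some $d$ and all large $m$.

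*Proof.* For 1) and 2), it suffices to construct, for each Lipschitz $P$, polynomials $\tilde P$ of degree at most $q$ such that
$$\|\tilde P-P\|_\infty\to0,\qquad\lambda_{\max}\mathcal T_m(L_p(\tilde P))\le\operatorname{ess\,sup}\lambda_{\max}L(P)+o(1). \tag{6}$$
Indeed, apply (6) to $\hat P$ and $P^\circ$. Take convex combinations in which the weight of the second approximant tends to zero slowly enough. These are eventually admissible and tend to $\hat P$, so Lemma 4 applies.

For 2), take $\tilde P=\Phi_q*P$. As $F$ and $G[P]$ are continuous and $D$ is constant, $L_p(\tilde P)-\Phi_q*L(P)\to0$ uniformly. This gives (6).

For 1), take $\tilde P=P_{b(q)}$, which tends uniformly to $P$ by (1). Write
$$L(P)-L_p(\tilde P)=(F-F_{b(p)})+D[\dot P-\dot P_{b(q)}]+G[P-\tilde P]+(G-G_{b(p)})[\tilde P].$$
By (5), the truncations of the first two terms involve at most $2d$ phasors each, and these tend to zero by the Riemann–Lebesgue lemma. The third term tends uniformly to zero. The truncation of the fourth has norm at most
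$$c\sum_a\sum_{l\in\mathbb Z}|P_l|\,\big\|\mathcal T_m\big((a-a_{b(p)})e^{\mathsf jlt}\big)\big\|,$$
where $a$ runs over the entries of $G$.

The matrix with index $l$ involves only the phasors $a_k$ with $p<|k|\le2m+|l|$. They form two runs of at most $d+|l|$ consecutive phasors. The $L^1$ bound for the Dirichlet kernel shows that its norm is at most $c\|a\|_\infty\log(2+d+|l|)$. For fixed $l$, the norm tends to zero by the Riemann–Lebesgue lemma. Since $\dot P\in L^2$, we have $\sum_l|P_l|\log(2+d+|l|)<\infty$. Dominated convergence gives (6).

For 3), take $n=1$, $C=1$ and the diagonal TBLMI expressing
$$-1\le\dot P-f\le1,\qquad P\ge1+g,\qquad P\ge1-g,$$
where $f,g\in L^\infty$ are real and $f_0=0$. The admissible functions are uniformly Lipschitz, so a solution exists by the Arzelà–Ascoli theorem. It is unique because the minimum of two admissible functions is admissible. The function $Jf$ plus a large constant is strictly feasible. Thus Assumptions 1–3 hold.

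If the conclusion fails, one of the following cases occurs along a subsequence.

(a) *$q>2m$.* Take $f=g=0$. Adding a multiple of $\cos qt$ to $P$ changes neither the truncated constraints nor the cost. The solution set is empty or unbounded.

(b) *$p$ is constant.* Take $f=0$. The choices $g=0$ and $g=\cos(p+1)t$ give the same finite problems but different $\hat P$.

(c) *$w=\min(p,2m-p)\to\infty$.* Put $Z=e^{\mathsf jpt}\Phi_w$. The functional $g\mapsto\operatorname{mean}(Zg_{b(p)})$ on $L^\infty$ has norm $\|Z_{b(p)}\|_1$. Applying (1) to $e^{-\mathsf jpt}Z_{b(p)}$ at $t=0$ gives
$$4\|Z_{b(p)}\|_1\ge\sum_{k=1}^w\frac1k\Big(1-\frac k{w+1}\Big)\to\infty .$$
By the uniform boundedness principle and (2), $\|\mathcal T_m(g_{b(p)})\|$ is unbounded for some $g\in L^\infty$. Passing to a real or imaginary part, we may take $g$ real. With $f=0$, every admissible point of the finite problem satisfies $\|P\|_\infty\ge\|\mathcal T_m(g_{b(p)})\|$, so the scheme does not converge.

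(d) *$2m-p$ is bounded above and $2m-q\to\infty$.* Choose $N$ and $w\to\infty$ with $q<N-w$ and $N+w\le\min(p,2m)$. Put $Z=e^{\mathsf jNt}\Phi_w$. These functions are not uniformly integrable, so by the Dunford–Pettis theorem [13] they do not tend weakly to zero in $L^1$. After taking a real or imaginary part, subtracting the mean and scaling, we obtain a real $f\in L^\infty$ with $f_0=0$ and $|\operatorname{mean}(Zf)|>1$ infinitely often. For every $P$ of degree at most $q$,
$$\operatorname{mean}\big(Z(\dot P-f_{b(p)})\big)=-\operatorname{mean}(Zf).$$
By (2), the finite problem is infeasible infinitely often. ∎

We now remove Assumption 2 and strict feasibility. A *procedure* is a sequence of maps $\Gamma_\nu$ from the coefficients to $L^\infty$ that read finitely many phasors. Precisely, for each input and each $\nu$ there is $N$ such that all inputs sharing its phasors of order at most $N$ give the same output. This notion and the adversary argument below follow the approach of [9].

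**Theorem 2.** The following statements hold.

1) Let Assumption 1 hold. Suppose that COP, restricted to Lipschitz functions, has a unique solution $\hat P$, and let $M\ge\|\dot{\hat P}\|_\infty$. Append the constraint $-MI\le\dot P\le MI$ to the TBLMI. Then the scheme $\mathbf{COP}^{\,\varepsilon}_{4m,2m,m}$, with $\varepsilon=m^{-1/2}$, converges to $\hat P$.

2) No procedure converges in operator norm to the solution of every scalar problem
$$\min P_0\quad\text{subject to}\quad P\ge1+g,\quad P\ge1-g,$$
where $g$ is real and measurable, $|g|\le1$, and $|g|$ is Lipschitz. All these problems satisfy Assumptions 1 and 3.

*Proof.* 1) With the new blocks placed first, the augmented TBLMI satisfies Assumption 2. Its admissible functions are Lipschitz, so $\hat P$ is its unique solution. Put $R=\hat P_{b(2m)}$. Then $\dot R$ and $\dot{\hat P}$ have the same phasors up to order $2m$, and $\|R-\hat P\|_\infty=o(m^{-1/2})$ by (1). Banding at order $4m$ has no effect. So $R$ is admissible for large $m$, and Lemma 4 applies.

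2) The solution is $1+|g|$. Suppose that $(\Gamma_\nu)$ always converges. We construct inputs $g^i$ with
$$|g^i(t)|=w^i(t):=\min(1,|t|/\delta_i)\quad\text{on }[-\pi,\pi],$$
starting from $\delta_1=1$ and $g^1=w^1$. Given $g^i$, choose $\nu_i>\nu_{i-1}$ with $\operatorname{ess\,inf}\Gamma_{\nu_i}(g^i)<3/2$. Choose $N_i>N_{i-1}$ such that the phasors of order at most $N_i$ determine this output.

Take $\delta_{i+1}<\delta_i/4$ and set $g^i$ to zero on $[-\delta_{i+1},\delta_{i+1}]$. Restore its phasors of order at most $N_i$ by adding, on $[\delta_i/4,\delta_i/2]$ only, a polynomial of degree at most $N_i$. This polynomial exists because the Gram matrix of the harmonics on that interval is invertible. It tends to zero with $\delta_{i+1}$. Since $|g^i|\le1/2$ on that interval, the resulting function $h$ satisfies $|h|\le w^{i+1}$ when $\delta_{i+1}$ is small.

By Lyapunov's convexity theorem [13], a function bounded in modulus by $w^{i+1}$ on an interval can be replaced there by one of modulus exactly $w^{i+1}$, while preserving finitely many prescribed integrals. Apply this to $h$ on $[-\delta_i,\delta_i]$. We obtain $g^{i+1}$, equal to $g^i$ outside that interval and with the same phasors up to order $N_i$.

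The $g^i$ converge a.e. to some $g$ with $|g|=1$, whose solution is the constant $2$. By dominated convergence, $g$ and $g^i$ share their phasors up to order $N_i$. Thus $\operatorname{ess\,inf}\Gamma_{\nu_i}(g)<3/2$ for all $i$, a contradiction. ∎

### C. Error bounds for TBLMIs of Riccati type

Assumptions 1 and 3 are not used in this subsection. Consider
$$L(P)=\begin{pmatrix}\sigma\dot P+L_{11}(P)&L_{21}(P)'\\L_{21}(P)&L_{22}(P)\end{pmatrix},\qquad\sigma=\pm1, \tag{7}$$
where each $L_{ij}$ is affine in $P(t)$. The coefficients of $L_{11}$ are in $L^2$, and the others are in $L^\infty$. The second block row and column may be absent. Let $\mathbb A$ be the space of absolutely continuous, periodic, symmetric functions, with norm $\|U\|_{\mathbb A}=\|U\|_\infty+\|\dot U\|_1$.

**Definition 2.** An everywhere positive definite $\hat P\in\mathbb A$ is a *regular solution* if the following conditions hold.

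(i) $L_{22}(\hat P)\le-\alpha I$ for some $\alpha>0$, and $W'L(\hat P)W=0$, where
$$K=L_{22}(\hat P)^{-1}L_{21}(\hat P),\qquad W=\begin{pmatrix}I\\-K\end{pmatrix}.$$

(ii) The operator $\Lambda U:=W'\big(L(\hat P+U)-L(\hat P)\big)W=\sigma\dot U+\hat G[U]$ is injective on $\mathbb A$.

(iii) Some everywhere positive definite $X\in\mathbb A$ satisfies $\langle X,\Lambda U\rangle=-\langle C,U\rangle$ for all $U\in\mathbb A$.

For (3), with $R$ uniformly positive definite, a positive definite stabilizing Riccati solution is regular. Indeed, $K=R^{-1}B'\hat P$, and $-\Lambda$ is the Lyapunov operator of the stable matrix $A_c=A-BK$. The function $X$ is the periodic solution of $\dot X=A_cX+XA_c'+I$. The same reasoning applies to stable Lyapunov inequalities and to bounded real inequalities at a fixed level, with $C=I$.

A regular solution is the unique solution of COP. For admissible $P$, the distribution $\Lambda(P-\hat P)=W'L(P)W$ is a nonpositive measure. Identity (iii) extends to $P-\hat P$ by mollification. It shows that $\langle C,P-\hat P\rangle\ge0$, with equality only if $\Lambda(P-\hat P)=0$.

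We measure how well $\hat P$ and the gain $K$ can be banded by
$$e=\begin{cases}\displaystyle\min_{\deg Z\le q}\|\dot{\hat P}-Z\|_1,&q<2m,\\[1mm]\|\hat P-\hat P_{b(q)}\|_\infty,&q=2m,\end{cases}$$
$$\kappa(a)^2=\sum_{|l|>a}\operatorname{tr}(K_l^*K_l),\qquad\bar\kappa^2=\frac1q\sum_{k=1}^q\kappa\big(m-\lceil k/2\rceil\big)^2 .$$

**Theorem 3.** Let $\hat P$ be a regular solution for (7), and let $0<\theta\le2$. There are $c$ and $m_0$ with the following property. If $m\ge m_0$, $\theta m\le q\le2m$ and $p\ge q+2m$, then $\mathbf{COP}_{p,q,m}$ has a solution, and every solution $\hat P_{p,q,m}$ satisfies
$$\|\mathcal T(\hat P_{p,q,m})-\mathcal T(\hat P)\|_{\ell^2}\le c\,(e+\bar\kappa^2). \tag{8}$$

*Proof.* All $o(1)$ terms refer to $m\to\infty$, uniformly in the allowed $q$. We have $e=o(1)$, and $\bar\kappa^2\le\frac2{\theta m}\sum_{a=0}^m\kappa(a)^2=o(1)$. Applying (1) to $\dot{\hat P}-Z$ also gives
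$$\|\hat P-\hat P_{b(q)}\|_\infty\le8e. \tag{9}$$
By (ii) and variation of constants, $\Lambda$ is an isomorphism from $\mathbb A$ onto the symmetric $L^1$ functions.

For a candidate $P$, write $\Delta=P-\hat P$ and $\delta=\|\Delta\|_\infty$. We complete the square as in [10]. With $w=u+Kx$,
$$\begin{pmatrix}x\\u\end{pmatrix}^*L(P)\begin{pmatrix}x\\u\end{pmatrix}=x^*(\Lambda\Delta)x+2\operatorname{Re}w^*Yx+w^*L_{22}(P)w. \tag{10}$$
Here $Y=L_{21}(P)-L_{22}(P)K$ vanishes when $\Delta=0$, so $|Y|\le c\delta$.

*Step 1: there is an admissible $P$ with $\delta\le ce$.*

If $\delta$ is small, then $P>0$ and $L_{22}(P)\le-\alpha I/2$. The right side of (10) is then at most $x^*(\Lambda\Delta+c\delta^2I)x$. Since $e=o(1)$, it suffices to find $P$ of degree at most $q$ with
$$\delta\le ce,\qquad\mathcal T_m(\Lambda\Delta)\le-eI. \tag{11}$$

First choose $P^1$ of degree at most $q$ and a symmetric $h\in L^1$ such that
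$$\|P^1-\hat P\|_\infty+\|h\|_1\le ce,\qquad\mathcal T_m\big(\Lambda(P^1-\hat P)\big)=\mathcal T_m(h).$$
If $q=2m$, take $P^1=\hat P_{b(q)}$ and $h=\hat G[P^1-\hat P]$. If $q<2m$, take a symmetric minimizer $Z$ in the definition of $e$, and put $P^1=\hat P_0+JZ$ and $h=\Lambda(P^1-\hat P)$.

Define $\Lambda_qU=\sigma\dot U+(\hat G[U])_{b(q)}$. By Helly's selection theorem and dominated convergence, $U\mapsto\hat G[U]$ is compact from $\mathbb A$ to $L^2$. Hence $\eta:=\|\Lambda-\Lambda_q\|_{\mathbb A\to L^1}=o(1)$. For large $m$, $\Lambda_q$ is therefore a bijection of the symmetric polynomials of degree at most $q$, and $\|U\|_{\mathbb A}\le c\|\Lambda_qU\|_1$.

On this finite-dimensional space, with $\psi$ from Lemma 3, consider the continuous map
$$\Theta(U)=-\Lambda_q^{-1}\Big[\big(\psi*|h+(\Lambda-\Lambda_q)U|+e\big)I\Big].$$
It satisfies $\|\Theta(U)\|_{\mathbb A}\le c_1(e+\eta\|U\|_{\mathbb A})$. Once $c_1\eta\le1/2$, it maps the closed ball of radius $2c_1e$ into itself, so Brouwer's theorem gives a fixed point $U$. For $P=P^1+U$, Lemma 3 yields
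$$\mathcal T_m(\Lambda\Delta)=\mathcal T_m\big(h+(\Lambda-\Lambda_q)U\big)+\mathcal T_m(\Lambda_qU)\le-eI .$$
This proves (11).

*Step 2: positive residuals.*

Now let $P$ be any admissible point whose cost does not exceed that of the point just constructed. Then $\langle C,\Delta\rangle\le ce$. We do not assume that $\delta$ is small.

For $1\le k\le q$, put $a=m-\lceil k/2\rceil$ and $E=K-K_{b(a)}$. If $\deg x\le\lceil k/2\rceil$, then $u=-K_{b(a)}x$ has degree at most $m$, and $w=Ex$. Taking means in (10) gives
$$\mathcal T_{\lceil k/2\rceil}(H^k)\ge0,\qquad H^k:=-\Lambda\Delta-\Xi^k,\qquad\Xi^k:=E'Y+Y'E+E'L_{22}(P)E .$$
Since $\kappa$ is bounded,
$$\|\Xi^k\|_1\le\gamma_k:=c\big(\kappa(a)^2+\delta\kappa(a)\big).$$
The sequence $\gamma_k$ is nondecreasing. Let $\bar\gamma$ be its average over $1\le k\le q$, and let $s=\lceil q/2\rceil$. Then
$$\gamma_s\le2\bar\gamma,\qquad\bar\gamma\le c(\bar\kappa^2+\delta\bar\kappa). \tag{12}$$

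Put $\tau=\operatorname{tr}H^s_0$ and $\tilde X=\Phi_s*X$. Then $\tilde X\ge\beta I$ for a fixed $\beta>0$, and $\|\tilde X-X\|_{\mathbb A}=o(1)$. Integration by parts gives $|\langle\tilde X-X,\Lambda\Delta\rangle|\le o(1)\delta$. By Lemma 1 and (iii),
$$\beta\tau\le\langle\tilde X,H^s\rangle\le\langle C,\Delta\rangle+o(1)\delta+c\gamma_s\le c(e+\bar\gamma)+o(1)\delta. \tag{13}$$

For $s<k\le q$, we have $H^k-H^s=\Xi^s-\Xi^k$, so $\operatorname{tr}H^k_0\le\tau+c\gamma_k$. Lemma 1 gives $|(\Lambda\Delta)_{\pm k}|\le\tau+c\gamma_k$. For the phasors of order at most $s$, apply Lemma 1 to $H^s$ and (1) to $\Xi^s$. Altogether,
$$|(\Lambda\Delta)_0|+\|J(\Lambda\Delta)_{b(q)}\|_\infty\le5(\tau+\gamma_s)+2\sum_{s<k\le q}\frac{\tau+c\gamma_k}k\le c(\tau+\bar\gamma). \tag{14}$$

*Step 3: recovery of $\Delta$.*

Put $V=\sigma J\Lambda\Delta$. Then $\Lambda(\Delta-V)=(\Lambda\Delta)_0-\hat G[V]$. Since $\Lambda^{-1}$ is bounded,
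$$\delta\le c\big(|(\Lambda\Delta)_0|+\|J\Lambda\Delta\|_\infty\big).$$
Because $\deg P\le q$,
$$J\Lambda\Delta-J(\Lambda\Delta)_{b(q)}=-\sigma(\hat P-\hat P_{b(q)})+J\big(\hat G[\Delta]-(\hat G[\Delta])_{b(q)}\big).$$
By (9) and (1), this difference has uniform norm at most $8e+cq^{-1/2}\delta$. Combining this with (12)–(14) gives
$$\delta\le c(e+\bar\kappa^2)+o(1)\delta .$$
For large $m$, the last term is absorbed by the left side. The nonempty closed sublevel set of Step 2 is therefore bounded. Solutions exist, and all of them satisfy (8). ∎

**Corollary 1.** Let $\hat P$ be a regular solution for (7).

1) If the $r$-th derivatives of the coefficients have bounded variation ($r\ge0$), the error of $\mathbf{COP}_{3m,m,m}$ is $O(m^{-r-1})$. For some such problems, no polynomials of degree $m$ achieve the error $o(m^{-r-1})$.

2) If $\dot{\hat P}$ and $K$ extend to bounded analytic functions on $|\operatorname{Im}t|<\rho$, the error of $\mathbf{COP}_{3m,m,m}$ is $O(e^{-\rho m})$.

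3) If the coefficients are bounded and $\sum_k|k||K_k|^2<\infty$, the error of $\mathbf{COP}_{4m,2m,m}$ is $O(m^{-1}\log m)$.

*Proof.* For $q=m$ we have $\bar\kappa\le\kappa(\lfloor m/2\rfloor)$.

1) The smoothness class is preserved by products and by bounded inverses. Condition (i) reads
$$\sigma\dot{\hat P}=-L_{11}(\hat P)+L_{21}(\hat P)'L_{22}(\hat P)^{-1}L_{21}(\hat P).$$
By induction on the order of smoothness, $\dot{\hat P}$ and $K$ belong to the class. Jackson's theorem in $L^1$ [14] gives $e=O(m^{-r-1})$. Also $|K_k|=O(|k|^{-r-1})$, so $\bar\kappa^2=O(m^{-2r-1})$.

For optimality, let $\hat P_0=4$ and $\hat P_k=(\mathsf jk)^{-r-2}$ for $k\ne0$. This is a regular solution for $L(P)=\dot P-P+\hat P-\dot{\hat P}$, with $C=X=1$. The coefficients have the required smoothness. If $\deg P\le m$, then
$$\|\hat P-P\|_\infty\ge\big|\operatorname{mean}\big(e^{-\mathsf j(2m+1)t}\Phi_m(\hat P-P)\big)\big|\ge\frac{m+1}{(3m+1)^{r+2}} .$$

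2) The phasors of $\dot{\hat P}$ and $K$ are $O(e^{-\rho|k|})$, so both terms of (8) are $O(e^{-\rho m})$.

3) The solution is Lipschitz, so its Fourier sums have error $O(m^{-1}\log m)$ [11]. Moreover, $\bar\kappa^2=\frac1m\sum_{a<m}\kappa(a)^2=O(1/m)$. ∎

## V. Illustrative examples

### A. Failure of the successive limits

Take $n=1$, $C=1$, $g=\operatorname{sign}(\sin t)$ and $L(P)=\operatorname{diag}(\dot P,\,2+g-P)$. The solution is $\hat P=3$.

For $q\le2m$, the matrix $\mathcal T_m(\dot P)\le0$ has zero diagonal, which forces $P$ to be constant. Thus $\hat P_{p,q,m}=2+\lambda_{\max}\mathcal T_m(g_{b(p)})$, and this tends to $2+\max g_{b(p)}$ as $m\to\infty$. These solutions, and those of the intermediate problems of [1], are unique and depend continuously on $g\in L^\infty$.

For every $p\ge1$ we have $\max g_{b(p)}>1$. Otherwise the odd function $g_{b(p)}$ would satisfy $|g_{b(p)}|\le1$, and $\operatorname{mean}(g_{b(p)}\sin t)=\operatorname{mean}|\sin t|$ would force $g_{b(p)}=g$. By the Gibbs phenomenon, $\liminf_p\max g_{b(p)}>1.17$. The limiting error is therefore bounded away from zero, uniformly in $p$ and $q$.

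So the conclusion of [1, Theorem 5] does not hold for all bounded data. Theorem 2 applies to this problem.

### B. The gain term in (8) is needed

Take $C=1$ and
$$L(P)=\begin{pmatrix}\dot P-P+\sin^2t&\cos t\\\cos t&-1\end{pmatrix}.$$
The regular solution is $\hat P=1$, with $K=-\cos t$. For $q=2m$ we have $e=0$ and $\bar\kappa^2=1/(2m)$. By a Schur complement, the truncated constraint is
$$\mathcal T_m(\dot P-P+1)\le\tfrac14\operatorname{diag}(1,0,\dots,0,1).$$
Its central entry gives $P_0\ge1$. Let $U$ be the periodic solution of $\dot U-U=\frac12\cos2mt$. Then $1+U$ is admissible and has mean $1$, so it is optimal. Its error is $1/(2\sqrt{1+4m^2})$.

The order of (8) is thus attained. The choice $q=2m$ can limit the accuracy to first order even for polynomial data, for which $q=m$ is exponentially accurate by Corollary 1.

### C. The LQ problem of [1]

This example has $Q=100I$, $R=1$ and $B=(b_{11},0)'$, with $b_{11}$ a nonzero polynomial. The entries $a_{11},a_{12},a_{22}$ of $A$ have bounded variation. Summing the series given in [1], with $t$ denoting the phase, yields
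$$a_{21}(t)=-1-\frac{\sqrt2}\pi\Big(\frac t2+\log\big(2\cos\tfrac t2\big)\Big),\qquad|t|<\pi .$$
So $A$ is unbounded and violates the standing assumption of [1]. It does belong to $L^2$.

Both $b_{11}$ and $a_{21}$ are nonzero a.e., so the system is controllable. The usual limit of finite-horizon costs [15], which requires only integrability of $A$, gives a positive definite stabilizing Riccati solution. It is regular, and $\dot{\hat P}\in L^2$.

The second differences of $A$ with step $h$ are $O(h)$ in $L^1$. By Jackson's theorem [14], $A$ has polynomial approximations of degree $q$ with $L^1$ error $O(1/q)$. The function $\hat P$ has uniformly bounded approximations with $L^2$ error $O(1/q)$. Multiplying these approximations in the Riccati equation, and using (9) when $q=2m$, gives $e=O(1/q)$. Since $K=B'\hat P$ has an $L^2$ derivative, $\bar\kappa^2=O(1/m)$.

By Theorem 3, both $\mathbf{COP}_{3m,m,m}$ and $\mathbf{COP}_{4m,2m,m}$ recover $\hat P$ and the optimal gain with error $O(1/m)$ in operator norm.

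## VI. Conclusion

For strictly feasible TBLMIs with bounded coefficients, a Lyapunov block and a unique, Lipschitz solution, one limit suffices, and (5) describes exactly the rules that always converge. A bound on the Lipschitz constant replaces the structural assumptions, and some such information is necessary. For regular problems of Riccati type, the error is controlled by banded approximation errors of the solution and of its gain, and the scheme attains the optimal order when the coefficients have derivatives of bounded variation. Error bounds for synthesis problems with several unknowns are not addressed here.
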